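# Non-Parametric Learning of Stochastic Differential Equations at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to learn a multi-dimensional stochastic differential equation, with unknown drift and diffusion, up to a prescribed $L^2$ error on its marginal densities. Suppose that the coefficients have Sobolev smoothness $s$ in time and in $n$ space variables, and that the initial density is known and bounded. With $N$ independent samples at each of $M$ suitably chosen times, the minimax rate is $M^{-s}+(MN)^{-s/(2s+n+1)}$. The optimal total sample size is also attained with equally spaced times. This improves the rate of Bonalli and Rudi by a power of the sample size. The estimator consists of logarithmically many projection steps and one convex program.

## 1. Introduction

We study the stochastic differential equation (SDE)
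$$
dX(t)=b(t,X(t))\,dt+\sqrt{a(t,X(t))}\,dW_t,\qquad X(0)\sim p_0, \tag{1.1}
$$
in $\mathbb R^n$ over a time interval $[0,T]$. The initial density $p_0$ is known, and the pair $\theta=(a,b)$ is not. At each of $M$ times we receive $N$ samples of the state.

Such data do not identify $\theta$ in general, but they constrain the densities $p_\theta(t,\cdot)$ of $X(t)$, which determine every expected running cost. The task is to produce coefficients $\widehat\theta$ for which $p_{\widehat\theta}$ is close to $p_\theta$ in $L^2([0,T]\times\mathbb R^n)$.

### 1.1. Related Work

This formulation is due to Bonalli and Rudi [1]. For an integer $m\ge1$, they assume that $p_0\in H^{2m+1}$, that $a\succeq\alpha I$, and that $(a-\alpha I,b)$ is compactly supported and belongs to $H^s$ with
$$
s=2m+2+\lfloor n/2\rfloor. \tag{1.2}
$$
They estimate the densities by kernels and then minimize the $L^2$ residual of the Fokker–Planck equation. With equally spaced times, their main theorem gives the rate $(MN)^{-2m/(4m+n+2)}$, up to a logarithm. To our knowledge, this is the best rate available for the problem, and no lower bound was known. The extension to controlled equations in [2] uses the same density estimator.

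Other works use similar data for different targets. Yao, Nitanda, Chen and Yang [3] estimate Gaussian-smoothed marginals. Nguyen and Malysheva [4] treat autonomous drifts with known constant diffusion by weak-form fitting, and obtain conditional rates in a linearized experiment.

The closest minimax result is that of Yi, Balakrishnan and Mena [5], for the tangent velocity of a continuity equation. Their model has no diffusion coefficient, and time regularity of the densities is one of its hypotheses. Their rate, like ours and like those of Cai and Yuan [6] for functional data, combines a grid term with a sampling term. Our first lower bound uses the same two standard devices as theirs: perturbations hidden between observation times, and a hypercube of perturbations.

For elliptic inverse problems, Nickl, van de Geer and Wang [7] obtain optimal prediction rates by non-convex least squares. Wang [8] obtains tractable plug-in estimators by relaxing the differential equation, and our second step belongs to this family.

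### 1.2. Outline and Contributions

We keep the two-step architecture of [1] and change both steps. Preconditioning by the heat operator turns the Fokker–Planck equation into an equation $\mathcal T_\theta u=g$ in $L^2$. The operator $\mathcal T_\theta$ is bounded, coercive, and affine in $\theta$.

**A. Learning the densities on spaces spanned by residuals.** Let $q$ be the current estimate. As $\vartheta$ ranges over a finite-dimensional model for the coefficients, the residuals $\mathcal T_\vartheta q-g$ span a space with at most one more dimension. By coercivity, this space captures a fixed fraction of the error of $q$, up to the approximation error of the model. We estimate that component from fresh samples and repeat. The sampling error is thus governed by the dimension of the coefficient model, even if the densities are rough.

**B. Learning the coefficients by matching the preconditioned equation.** We minimize $\|\mathcal T_\vartheta q-g\|_{L^2}^2$ over $\vartheta$. This problem is convex and requires accuracy of $q$ only in $L^2$. The residual used in [1] requires accuracy of one time derivative and two space derivatives.

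**Meta-Theorem.** *Let $s>(n+3)/2$ be an integer, let $p_0$ be bounded, and let the samples be independent. With probability at least $1-\delta$,*
$$
\|p_{\widehat\theta}-p_\theta\|_{L^2}\le C\left(M^{-\gamma}+\Big(\frac{\log(e/\delta)}{MN}\Big)^{\frac{s}{2s+n+1}}\right).
$$
*On a grid refined near $t=0$, this holds with $\gamma=s$. At fixed confidence, no estimator and no choice of times improves on this order, for any $M$ and $N$.*

*On the uniform grid, it holds for every integer $1\le\gamma\le s/2$ with $p_0\in H^{2\gamma-1}$. The second term remains optimal, and the first is optimal over such initial densities up to a factor $(\log M)^\gamma$.*

Under the smoothness assumptions of [1], with $s$ given by (1.2), accuracy $\varepsilon$ has the following cost.

| | Times $M$ | Samples $MN$ |
|---|---|---|
| [1], up to logarithms | $\varepsilon^{-1/m}$ | $\varepsilon^{-2-(n+2)/(2m)}$ |
| Theorem 5.5, uniform grid | $\varepsilon^{-1/(m+1)}$ | $\varepsilon^{-2-(n+1)/s}$ |
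| Theorem 5.5, graded grid | $\varepsilon^{-1/s}$ | $\varepsilon^{-2-(n+1)/s}$ |
| Necessary on any grid (Theorem 5.8) | $\varepsilon^{-1/s}$ | $\varepsilon^{-2-(n+1)/s}$ |

For example, when $n=3$ and $m=1$, the rate improves from $(MN)^{-2/9}$ to the optimal $(MN)^{-5/14}$.

Boundedness of $p_0$ follows from the assumptions of [1] when $n\le4m+1$, and independence across times is the sampling law defined in [1, Section 5.1]. Proposition 5.6 dispenses with both conditions. It still improves the rate of [1], replacing $m$ by $m+1$, but we do not claim that it is optimal.

Several ingredients are borrowed:

- The coercivity estimate is a parabolic form of the acute-angle inequality of Sobolevskii [9] and Ladyzhenskaya. Passing from coercivity to contraction is Zarantonello's argument [10].
- Using fresh samples at each iteration is a common device; see [11]. Our treatment of heavy-tailed vectors is a variant of that in [12].
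- Solving for a diffusion coefficient with prescribed marginals is in the spirit of Dupire [13].
- Graded grids and oscillatory (WKB) expansions are classical.

### 1.3. Paper Organization

Section 2 fixes notation. Section 3 states the results we need on the Fokker–Planck equation, and Section 4 collects approximation and concentration tools. Section 5 contains the estimator and the upper and lower bounds. Section 6 discusses computation, and Section 7 lists open questions. The analytic proofs are in Appendix A.

## 2. Notation and Preliminary Results

Fix $n\ge1$, an integer $s>(n+3)/2$, and positive numbers $T,\alpha,R_*,B$. Let $U=(0,T)\times\mathbb R^n$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(U)$, and we set $H^{0,k}=L^2(0,T;H^k(\mathbb R^n))$. Matrices carry the Frobenius norm. The operators $\nabla$, $\Delta$ and $\operatorname{div}$ act on the space variables.

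A coefficient pair is a bounded map $\theta=(a,b)$ on $\overline U$, with $a$ a symmetric matrix and $b$ a vector. With $\theta_\circ=(\alpha I,0)$, define
$$
\Theta=\big\{\theta:\ a\succeq\alpha I,\quad \theta=\theta_\circ\text{ for }|x|\ge R_*,\quad \|\theta-\theta_\circ\|_{H^s(U)}\le B\big\}.
$$
As in [1], the learned coefficients lie in a slightly larger class,
$$
\Theta'=\big\{\theta:\ a\succeq\tfrac\alpha2 I,\quad \theta=\theta_\circ\text{ for }|x|\ge R_*+1,\quad \|\theta-\theta_\circ\|_{H^s(U)}\le B'\big\}.
$$
The radius $B'\ge B$ is fixed in Lemma 4.1, whose proof uses no other result of this paper.

Unless stated otherwise, constants $C,c>0$ depend only on $n,s,T,\alpha,R_*,B$. In Section 5 they may also depend on bounds for those norms of $p_0$ that are assumed finite. By Sobolev embedding, the elements of $\Theta'$ are uniformly bounded and uniformly Lipschitz.

**Lemma 2.1.** *For $\theta\in\Theta'$ and a multi-index $\nu$ in $(t,x)$,*
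$$
\begin{aligned}
\|(\partial^\nu\theta)v\|&\le C\|v\|_{H^{|\nu|-1}(U)} &&\text{if }1\le|\nu|\le s,\\
\|(\partial^\nu\theta)v\|&\le C\|v\|_{H^{0,|\nu|-1}} &&\text{if }1\le|\nu|\le s-1.
\end{aligned}
$$

## 3. Stochastic Differential and Fokker–Planck Equations

### 3.1. The preconditioned Fokker–Planck equation

Fix a probability density $p_0\in L^2(\mathbb R^n)$. For $\theta\in\Theta'$, equation (1.1) has a unique strong solution.

We use the classical Gaussian bound [14, Chapter 6, Sections 4–5]. For bounded, Hölder continuous, uniformly elliptic coefficients, the transition density from $(0,x)$ to $(t,x')$ is at most $Ct^{-n/2}e^{-|x-x'|^2/(Ct)}$. Here $C$ depends only on $n$, $T$, the ellipticity constant and the Hölder norms. Consequently,
$$
\sup_{t\in[0,T]}\|p_\theta(t)\|_{L^r}\le C\|p_0\|_{L^r},\qquad r\in\{2,\infty\}. \tag{3.1}
$$
Since paths are continuous, $t\mapsto p_\theta(t)$ is weakly continuous in $L^2(\mathbb R^n)$. Thus a continuous curve that equals $p_\theta$ at almost every time equals it at every time.

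Write
$$
\mathcal L^\theta\varphi=\tfrac12a:\nabla^2\varphi+b\cdot\nabla\varphi,\qquad
\mathcal D(F,G)=\tfrac12\sum_{i,j}\partial_i\partial_jF_{ij}-\operatorname{div}G.
$$
By Itô's formula, $p=p_\theta$ solves $\partial_tp=\mathcal D(\theta p)$ in the sense that
$$
\langle p,-\partial_t\varphi-\mathcal L^\theta\varphi\rangle=\int p_0\,\varphi(0,\cdot)\,dx,\qquad \varphi\in C_c^\infty([0,T)\times\mathbb R^n). \tag{3.2}
$$
For $\kappa\ge1$, set $\theta_\Delta=(2I,0)$ and
$$
u_\theta=e^{-\kappa t}p_\theta,\qquad g(t)=e^{-t(\kappa-\Delta)}p_0,\qquad \mathcal Gf(t)=\int_0^te^{-(t-t')(\kappa-\Delta)}f(t')\,dt'.
$$
The preconditioned operator is
$$
\mathcal T_\theta v=v-\mathcal G\mathcal D\big((\theta-\theta_\Delta)v\big).
$$
It is affine in $\theta$ and is defined for every coefficient pair, elliptic or not.

**Theorem 3.1.** *There are constants $\kappa\ge1$ and $0<c_0<1<L$ with the following properties.*

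1. *For all coefficient pairs $\theta,\vartheta$ and all $v\in L^2(U)$, we have $\|(\mathcal T_\theta-\mathcal T_\vartheta)v\|\le\|(\theta-\vartheta)v\|$.*
2. *For $\theta\in\Theta'$, we have $\|\mathcal T_\theta v\|\le L\|v\|$ and $\langle\mathcal T_\theta v,v\rangle\ge c_0\|v\|^2$.*
3. *For $\theta\in\Theta'$, we have $\mathcal T_\theta u_\theta=g$, and $p_\theta$ is the only solution of (3.2) in $L^2(U)$.*

We fix this value of $\kappa$ from now on.

### 3.2. Regularity of the densities

**Theorem 3.2.** *Let $\theta\in\Theta$.*

1. *For $0\le k\le s$, we have $\|t^{k-1/4}\partial_t^ku_\theta\|\le C\|p_0\|_{L^2}$.*
2. *If $p_0\in H^{r-1}$ for an integer $1\le r\le s$, then $\|\partial_t^ju_\theta\|_{H^{0,r-2j}}\le C\|p_0\|_{H^{r-1}}$ for $0\le2j\le r$.*

The $L^2$ error also controls the tails, and hence the time-integrated total variation distance.

**Proposition 3.3.** *For $\theta,\vartheta\in\Theta'$, we have $\|e^{|x|}(p_\theta-p_\vartheta)\|\le C\|p_\theta-p_\vartheta\|$.*

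## 4. Useful Results on Approximation and Concentration

Fix $\chi\in C_c^\infty(\{|x|<R_*+1\})$ with $\chi=1$ on $\{|x|\le R_*\}$. Consider trigonometric polynomials on the box $(-T,2T)\times(-R_*-1,R_*+1)^n$, of degree at most $K$ in each variable. Let $\mathcal F_K$ be the affine space of coefficient pairs $\theta_\circ+\chi P$, where the entries of $P$ are such polynomials. Its dimension is at most $CK^{n+1}$.

**Lemma 4.1.** *There is a constant $B'\ge B$ such that, for every $\theta\in\Theta$ and $K\ge1$, some $\theta_K\in\mathcal F_K$ satisfies*
$$
\|\theta_K-\theta\|\le CK^{-s},\qquad \|\theta_K-\theta\|_{L^\infty}\le CK^{-1},\qquad \|\theta_K-\theta_\circ\|_{H^s(U)}\le B'.
$$

*Proof.* By higher-order reflection and a cut-off in time, extend $\theta-\theta_\circ$ to a function compactly supported in the box, with $H^s$ norm at most $CB$. Let $P$ be its partial Fourier sum, and put $\theta_K=\theta_\circ+\chi P$. On $U$ we have $\theta_K-\theta=\chi\,(P-(\theta-\theta_\circ))$. Parseval's identity gives the first and third bounds. The Cauchy–Schwarz inequality bounds the uniform error by $CK^{(n+1)/2-s}\le CK^{-1}$. ∎

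**Lemma 4.2.** *Let $1\le\gamma\le s$ be an integer, and let $\Sigma=(\sigma_0+h\mathbb Z)\cap[0,1]$ with $h>0$. There are piecewise polynomials $(c_\sigma)_{\sigma\in\Sigma}$ on $[0,1]$ such that, for functions $v$ and vectors $z_\sigma$ with values in a Hilbert space,*
$$
\Big\|v-\sum_\sigma c_\sigma v(\sigma)\Big\|_{L^2(0,1)}\le Ch^\gamma\|v\|_{H^\gamma(0,1)}, \tag{4.1}
$$
$$
\Big\|\sum_\sigma c_\sigma z_\sigma\Big\|_{L^2(0,1)}^2\le Ch\sum_\sigma|z_\sigma|^2,\qquad
\sum_\sigma\Big|\int_0^1c_\sigma v\Big|^2\le Ch\|v\|_{L^2(0,1)}^2. \tag{4.2}
$$

*Proof.* If $h>1/\gamma$, take $c_\sigma=0$. Otherwise, divide $[0,1)$ into $\lfloor1/(\gamma h)\rfloor$ equal half-open intervals. Each has length between $\gamma h$ and $2\gamma h$, so it contains $\gamma$ consecutive points of $\Sigma$. For these points, let $c_\sigma$ be the Lagrange polynomials restricted to that interval. Set the remaining $c_\sigma$ to zero.

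The $c_\sigma$ are bounded by $C$, and at most $\gamma$ of them are nonzero on each interval. This gives the first inequality in (4.2), and the second is its adjoint. The interpolation reproduces polynomials of degree less than $\gamma$, so Taylor's formula with integral remainder on each interval gives (4.1). ∎

We use Bernstein's inequality in separable Hilbert spaces, which follows from [15, Theorem 3.4]. If $\xi_i$ are independent and centered, $|\xi_i|\le\beta$, and $\sum_i\mathbb E|\xi_i|^2\le\mathsf v$, then
$$
\mathbb P\Big(\Big|\sum_i\xi_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\mathsf v+2\beta x/3}\Big). \tag{4.3}
$$

**Lemma 4.3.** *Let $Z_i$ be independent random vectors with $\sum_i\mathbb E|Z_i|^2\le A\mathsf v$, where $A\ge1$. For $y>0$, with probability at least $1-2e^{-y}$,*
$$
\Big|\sum_iZ_i\mathbf 1_{\{|Z_i|^2\le\mathsf v/y\}}-\sum_i\mathbb EZ_i\Big|\le4A\sqrt{\mathsf vy}.
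$$

*Proof.* Truncation changes the expectation of the sum by at most $A\mathsf v/\sqrt{\mathsf v/y}=A\sqrt{\mathsf vy}$. Apply (4.3) to the centered truncated vectors, with variance bound $A\mathsf v$, $\beta=2\sqrt{\mathsf v/y}$ and $x=3A\sqrt{\mathsf vy}$. ∎

## 5. Learning Stochastic Differential Equations

Let $M\ge2$, $N\ge1$ and $0<\delta<1$, and put $y=\log(e/\delta)$. The observation times are
$$
t_\ell=\tau(\sigma_\ell),\qquad \tau(\sigma)=T\sigma^\omega,\qquad \sigma_\ell=\frac{\ell-1}{M-1},\qquad \ell=1,\dots,M.
$$
We consider two designs, each with an associated integer $\gamma$.

- **Uniform grid:** $\omega=1$, $1\le\gamma\le s/2$, and $p_0\in H^{2\gamma-1}$.
- **Graded grid:** $\omega=4s$ and $\gamma=s$. No smoothness of $p_0$ is required.

The setting of [1] is the uniform grid with $\gamma=m+1$ and $s$ as in (1.2). Our assumptions are the following.

**(A)** The unknown pair $\theta_*$ belongs to $\Theta$, and $p_0\in L^2$ is known. For each $\ell$, the samples $X_{\ell,1},\dots,X_{\ell,N}$ are independent with density $p_{\theta_*}(t_\ell)$.

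**(B)** The density $p_0$ is bounded, and the samples at different times are independent.

We abbreviate $p=p_{\theta_*}$ and $u=u_{\theta_*}$. Under (B), inequality (3.1) provides a known constant $\Lambda$ with $0\le u\le p\le\Lambda$.

### 5.1. Approximating the densities by successive projections

Throughout this subsection we assume (A) and (B). Set
$$
\rho=\sqrt{1-c_0^2/L^2},\qquad k_*=\Big\lceil\frac{\log(MN)}{\log(1/\rho)}\Big\rceil.
$$
If $\max(M,N)<2k_*^2$, then $MN\le C$, and the estimate $\widehat u=0$ already satisfies Theorem 5.2 below. We therefore assume $\max(M,N)\ge2k_*^2$.

**Batches.** Write each $k\ge1$ as $k=2^i+j$ with $0\le j<2^i$. Let $I_k$ be the residue class of $2^i(2j+1)$ modulo $2^{2i+1}$. The modulus is at most $2k^2$. These classes are disjoint: an element of $I_k$ determines $i$ through its $2$-adic valuation, and then determines $j$.

For $k\le k_*$, batch $k$ consists of the samples $X_{\ell,j}$ with $\ell\in I_k$ if $M\ge N$, and of those with $j\in I_k$ if $M<N$. In both cases, the batch has $N_k$ samples at each node of an arithmetic progression $\Sigma_k\subset[0,1]$ of step $h_k$, where
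$$
h_k\le\frac{4k^2}{M},\qquad \frac{h_k}{N_k}\le\frac{8k^2}{MN}. \tag{5.1}
$$

**Estimating one projection.** The map
$$
(\mathcal Jv)(\sigma,x)=\sqrt{\tau'(\sigma)}\,v(\tau(\sigma),x)
$$
is unitary from $L^2(U)$ onto $L^2((0,1)\times\mathbb R^n)$. With $w=\sqrt{\tau'}\,e^{-\kappa\tau}$, we have $(\mathcal Ju)(\sigma)=w(\sigma)p(\tau(\sigma))$ and $w^2\le\omega T$.

Let $V\subset L^2(U)$ have dimension at most $D$, with orthonormal basis $(e_i)$ and orthogonal projection $\Pi_V$. Take the functions $c_\sigma$ of Lemma 4.2 for $\Sigma_k$. To a sample $X$ of batch $k$ at node $\sigma$, associate the vector
$$
Z=\frac{w(\sigma)}{N_k}\sum_ie_i^\sigma(X)\,e_i\in V,\qquad\text{where}\quad
e_i^\sigma=\int_0^1c_\sigma(\sigma')(\mathcal Je_i)(\sigma',\cdot)\,d\sigma'.
$$
It is defined almost surely, since $X$ has a density. Summing over the batch, put
$$
\widehat\Pi_k(V)=\sum Z\,\mathbf 1_{\{\|Z\|^2\le\mathsf v_k/y_k\}},\qquad \mathsf v_k=\frac{Dh_k}{N_k},\qquad y_k=\log\frac{2^{k+1}}\delta.
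$$

**Lemma 5.1.** *For each fixed $V$, with probability at least $1-2^{-k}\delta$,*
$$
\|\widehat\Pi_k(V)-\Pi_Vu\|\le Ck^{2\gamma}\Big(M^{-\gamma}+\sqrt{\frac{Dy}{MN}}\Big).
$$

*Proof.* **1) Regularity in $\sigma$.** We claim that $\mathcal Ju$ has norm at most $C$ in $H^\gamma(0,1;L^2(\mathbb R^n))$. On the uniform grid, this is Theorem 3.2(2) with $r=2\gamma$.

On the graded grid, we use the identity $\sigma\partial_\sigma\mathcal J=\mathcal J(\omega t\partial_t+\frac{\omega-1}2)$. It shows that, for $i\le s$, the derivative $\partial_\sigma^i\mathcal Ju$ is a linear combination of the functions $\sigma^{-i}\mathcal J(t^j\partial_t^ju)$ with $j\le i$. Since $\sigma^{-i}\le(\tau(\sigma)/T)^{-1/4}$, Theorem 3.2(1) proves the claim.

**2) Mean.** Before truncation,
$$
\sum\mathbb EZ=\sum_ie_i\sum_\sigma\int e_i^\sigma\,(\mathcal Ju)(\sigma)\,dx
=\Pi_V\mathcal J^{-1}\sum_\sigma c_\sigma\,(\mathcal Ju)(\sigma).
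$$
By (4.1) and step 1, this is within $Ch_k^\gamma$ of $\Pi_Vu$.

**3) Fluctuations.** By the second inequality in (4.2),
$$
\sum\mathbb E\|Z\|^2\le\frac{\omega T\Lambda}{N_k}\sum_i\sum_\sigma\|e_i^\sigma\|_{L^2(\mathbb R^n)}^2\le C\mathsf v_k.
$$
Apply Lemma 4.3, and then use (5.1) and $y_k\le Cky$. ∎

**The iteration.** Let $\mathcal F$ be any finite-dimensional affine space of coefficient pairs, and let $D=\dim\mathcal F+1$. Start from $q_{k_*}=0$. For $k=k_*,\dots,1$, define
$$
\begin{aligned}
V_k&=\operatorname{span}\{\mathcal T_\vartheta q_k-g:\ \vartheta\in\mathcal F\},\\
q_{k-1}&=\operatorname{clip}\big(q_k-\Pi_{V_k}q_k+\widehat\Pi_k(V_k)\big),
\end{aligned} \tag{5.2}
$$
where $\operatorname{clip}$ is the pointwise projection onto $[0,\Lambda]$. Since $\mathcal T_\vartheta$ is affine in $\vartheta$, we have $\dim V_k\le D$. The output is $\widehat u=q_0$.

**Theorem 5.2.** *With probability at least $1-\delta$,*
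$$
\|\widehat u-u\|\le C\Big(\inf_{\vartheta\in\mathcal F}\|\vartheta-\theta_*\|+M^{-\gamma}+\sqrt{\frac{Dy}{MN}}\Big).
$$
*The constant does not depend on $\mathcal F$.*

*Proof.* Let $r_k=q_k-u$.

**1) Contraction.** Put $\eta=c_0/L^2$. By Theorem 3.1(2), every $v\in L^2(U)$ satisfies
$$
\|v-\eta\mathcal T_{\theta_*}v\|^2\le(1-2\eta c_0+\eta^2L^2)\|v\|^2=\rho^2\|v\|^2.
$$
For $\vartheta\in\mathcal F$, the space $V_k$ contains
$$
\eta(\mathcal T_\vartheta q_k-g)=\eta\mathcal T_{\theta_*}r_k+\eta(\mathcal T_\vartheta-\mathcal T_{\theta_*})q_k.
$$
The distance from $r_k$ to $V_k$ is at most its distance to this element. Using Theorem 3.1(1) and $0\le q_k\le\Lambda$, we obtain
$$
\|r_k-\Pi_{V_k}r_k\|\le\rho\|r_k\|+\eta\Lambda\|\vartheta-\theta_*\|.
$$
Clipping does not increase the distance to $u$. Hence
$$
\|r_{k-1}\|\le\rho\|r_k\|+\eta\Lambda\inf_{\vartheta\in\mathcal F}\|\vartheta-\theta_*\|+\|\widehat\Pi_k(V_k)-\Pi_{V_k}u\|. \tag{5.3}
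$$

**2) Summation.** The space $V_k$ depends only on batches with index greater than $k$, so Lemma 5.1 applies conditionally on those batches. With probability at least $1-\delta$, its bound holds for every $k$. Iterating (5.3) gives
$$
\|r_0\|\le\rho^{k_*}\|u\|+C\Big(\sum_{k\ge1}\rho^{k-1}k^{2\gamma}\Big)\Big(\inf_{\vartheta\in\mathcal F}\|\vartheta-\theta_*\|+M^{-\gamma}+\sqrt{\frac{Dy}{MN}}\Big).
$$
The series converges, and $\rho^{k_*}\le1/(MN)$. ∎

### 5.2. The finite-dimensional learning problem and its accuracy

Let $\mathcal N$ be a finite net of $[0,T]\times\{|x|\le R_*+1\}$, and define
$$
\mathcal C_K=\big\{\vartheta=(a,b)\in\mathcal F_K:\ \|\vartheta-\theta_\circ\|_{H^s(U)}\le B',\quad a\succeq\tfrac{3\alpha}4I\text{ on }\mathcal N\big\}.
$$
The norm constraint bounds the Lipschitz constant of $a$. We can therefore fix $\mathcal N$, independently of $K$, so that $\mathcal C_K\subset\Theta'$. The set $\mathcal C_K$ is compact, convex and nonempty. By Lemma 4.1, there is a constant $K_0$ such that, for $K\ge K_0$, it contains the approximation $\theta_K$ of $\theta_*$.

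**Definition 5.3.** Given $v\in L^2(U)$, the learning problem is
$$
\mathrm{LP}_K(v):\qquad \min_{\vartheta\in\mathcal C_K}\ \|\mathcal T_\vartheta v-g\|^2.
$$

**Lemma 5.4.** *Under (A), for $K\ge K_0$, every solution $\widehat\theta$ of $\mathrm{LP}_K(v)$ satisfies*
$$
\|p_{\widehat\theta}-p\|\le C\big(\|v-u\|+\|(\theta_K-\theta_*)u\|\big).
$$

*Proof.* Theorem 3.1 and minimality give
$$
c_0\|v-u_{\widehat\theta}\|\le\|\mathcal T_{\widehat\theta}v-g\|\le\|\mathcal T_{\theta_K}v-g\|\le L\|v-u\|+\|(\theta_K-\theta_*)u\|.
$$
Conclude by the triangle inequality and $\|p_{\widehat\theta}-p\|\le e^{\kappa T}\|u_{\widehat\theta}-u\|$. ∎

We can now state the main result.

**Theorem 5.5.** *Assume (A) and (B), with either design. Let*
$$
K=\max\big(K_0,\lceil(MN/y)^{1/(2s+n+1)}\rceil\big).
$$
*Compute $\widehat u$ by (5.2) with $\mathcal F=\mathcal F_K$, and let $\widehat\theta$ solve $\mathrm{LP}_K(\widehat u)$. With probability at least $1-\delta$,*
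$$
\|p_{\widehat\theta}-p\|\le C\varepsilon_{M,N},\qquad
\varepsilon_{M,N}=M^{-\gamma}+\Big(\frac{\log(e/\delta)}{MN}\Big)^{\frac s{2s+n+1}}. \tag{5.4}
$$
*On the same event, every $f$ with $e^{-|x|}f\in L^2(U)$ satisfies*
$$
\Big|\int_Uf\,(p_{\widehat\theta}-p)\Big|\le C\|e^{-|x|}f\|\,\varepsilon_{M,N}. \tag{5.5}
$$

*Proof.* If $y>MN$, then (5.4) follows from (3.1). Otherwise, Lemma 4.1, Theorem 5.2, Lemma 5.4 and $u\le\Lambda$ give
$$
\|p_{\widehat\theta}-p\|\le C\Big(K^{-s}+M^{-\gamma}+\sqrt{\frac{K^{n+1}y}{MN}}\Big)\le C\varepsilon_{M,N}.
$$
Proposition 3.3 and the Cauchy–Schwarz inequality give (5.5). ∎

The left side of (5.5) is the error in the expected cost $\mathbb E\int_0^Tf(t,X(t))\,dt$, whenever that cost is finite. The estimate covers bounded and quadratic costs, in addition to the square-integrable costs treated in [1].

The next result drops (B). In particular, it applies when the same $N$ trajectories are observed at all times. Its first step uses the spatial kernel of [1].

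**Proposition 5.6.** *Assume (A), with either design, and let $p_0\in H^{r-1}$ for an integer $1\le r\le s$. There is an estimator $\widehat\theta\in\Theta'$ such that, with probability at least $1-\delta$,*
$$
\|p_{\widehat\theta}-p\|\le C\big(M^{-\gamma}+(y/N)^{r/(2r+n)}\big).
$$
*Under the assumptions of [1], one may take $\gamma=m+1$ and $r=2m+2$.*

*Proof.* Let $\Phi_R$ be the convolution kernel of the orthogonal projection onto spatial frequencies $|\xi|\le R$, so that $\|\Phi_R\|_{L^2}^2=CR^n$. Applying Lemma 4.2 to all $M$ nodes, define
$$
\widehat f_\ell=\frac1N\sum_j\Phi_R(\cdot-X_{\ell,j}),\qquad
v=\mathcal J^{-1}\sum_\ell c_{\sigma_\ell}w(\sigma_\ell)\widehat f_\ell.
$$
Then $\mathbb Ev$ is the frequency projection of the interpolant of $u$. Step 1 of Lemma 5.1 does not use (B). Together with (4.1) and Theorem 3.2(2), it gives $\|\mathbb Ev-u\|\le C(M^{-\gamma}+R^{-r})$.

Let $d_\ell=\|\widehat f_\ell-\mathbb E\widehat f_\ell\|_{L^2}$. Since $d_\ell\le2\|\Phi_R\|_{L^2}$, inequality (4.3) yields $\mathbb P(d_\ell\ge x)\le2e^{-Nx^2/(CR^n)}$ for all $x>0$. After enlarging $C$, we have
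$$
\mathbb E\exp\big(Nd_\ell^2/(CR^n)\big)\le2.
$$
By convexity, the same bound holds with $M^{-1}\sum_\ell d_\ell^2$ in place of $d_\ell^2$, whatever the dependence across times. Markov's inequality and (4.2) now give $\|v-\mathbb Ev\|^2\le CR^ny/N$ with probability at least $1-\delta$.

Choose $R=(N/y)^{1/(2r+n)}$ and $K=\max(K_0,M^\gamma)$, and solve $\mathrm{LP}_K(v)$. Lemma 5.4 concludes the proof, since $\|(\theta_K-\theta_*)u\|\le CK^{-1}$. ∎

**Remark 5.7 (Unknown radius).** The method of [1] does not need to know $B$, and ours can also do without it. Reserve batch 1, and let round $k$ use batch $k+1$. Run the method with the radii $1,\dots,i_*$, where $i_*=\lceil\log(e+MN/y)\rceil$. This gives densities $p^{(i)}$, which span a space $V$.

Lemma 5.1 also holds with $\kappa=0$, because $e^{\kappa\tau(\sigma)}$ is smooth, and its estimator then does not involve $B$. On batch 1, it estimates $\Pi_Vp$ with error $\epsilon\le C(M^{-\gamma}+\sqrt{i_*y/(MN)})$. The $p^{(i)}$ closest to this estimate has error at most $\min_i\|p^{(i)}-p\|+2\epsilon$.

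This yields (5.4) with probability at least $1-2\delta$. Indeed, if $i_*\ge B$, one of the runs is covered by Theorem 5.5. Otherwise $MN/y\le C$, and (3.1) suffices. For Proposition 5.6, select instead the $p^{(i)}$ closest to its estimator $v$, computed with $\kappa=0$.

### 5.3. Optimality of the learning rates

**Theorem 5.8.** *For every probability density $p_0\in L^2$, there is $c>0$, depending also on $p_0$, with the following property. For all $M\ge2$ and $N\ge1$, all deterministic times $t_1,\dots,t_M\in[0,T]$, and every estimator $\widetilde p$ based on independent samples,*
$$
\sup_{\theta\in\Theta}\ \mathbb P_\theta\Big(\|\widetilde p-p_\theta\|\ge c\big(M^{-s}+(MN)^{-\frac s{2s+n+1}}\big)\Big)\ge\frac12.
$$

*Proof.* It suffices to treat the two terms separately.

**1) Realizing perturbations of the heat flow.** The function $\bar p=e^{t\alpha\Delta/2}p_0$ is smooth and positive for $t>0$. Fix a closed cube $Q$ of side $l\le1$ inside $O=(0,T)\times\{|x|<R_*\}$, and a nonnegative $\chi_0\in C_c^\infty(O)$ equal to $1$ on $Q$. For smooth $\psi$ supported in $Q$, set
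$$
p^\psi=\bar p+\Delta\psi,\qquad
a^\psi=\alpha I+\frac{\epsilon_0\chi_0+2\partial_t\psi-\alpha\Delta\psi}{p^\psi}I,\qquad
b^\psi=\frac{\epsilon_0\nabla\chi_0}{2p^\psi}.
$$
Choose first $\epsilon_0>0$ and then $\epsilon_1>0$ small. Whenever $\|\psi\|_{C^{s+2}}\le\epsilon_1$, we then have $p^\psi\ge\bar p/2$ and $\theta^\psi=(a^\psi,b^\psi)\in\Theta$. Moreover,
$$
\mathcal D(\theta^\psi p^\psi)=\tfrac12\Delta(\alpha\bar p+\epsilon_0\chi_0+2\partial_t\psi)-\tfrac{\epsilon_0}2\Delta\chi_0=\partial_tp^\psi.
$$
By Theorem 3.1(3), $p_{\theta^\psi}=p^\psi$.

Divide $Q$ into $J^{n+1}$ cubes $z_i+[0,h]^{n+1}$, where $h=l/J$. Fix a nonzero $\phi\in C_c^\infty((0,1)^{n+1})$. For a set $A$ of cubes, let
$$
\psi_A=\epsilon h^{s+2}\sum_{i\in A}\phi\big((\cdot-z_i)/h\big).
$$
For small $\epsilon$, independent of $J$ and $A$, we have $\|\psi_A\|_{C^{s+2}}\le\epsilon_1$. Since the supports are disjoint,
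$$
\|p^{\psi_A}-p^{\psi_{A'}}\|^2=\epsilon^2\|\Delta\phi\|_{L^2}^2\,h^{2s+n+1}\,|A\triangle A'|. \tag{5.6}
$$
Denote the corresponding law of the data by $\mathbb P_A$.

**2) The grid term.** Take $J=2M$. At least half of the $J$ open time slabs contain no observation time. Let $A$ consist of all cubes in these slabs. Then $\mathbb P_A=\mathbb P_\emptyset$, while the distance in (5.6) between the two densities is at least $cM^{-s}$. Under one of these two hypotheses, the error is at least half that distance with probability at least $1/2$.

**3) The sampling term.** Take $J=8\lceil(MN)^{1/(2s+n+1)}\rceil$ and $S=J^{n+1}\ge64$. The Varshamov–Gilbert lemma [16, Lemma 2.9] gives a family of $\mathsf m\ge2^{S/8}$ sets whose pairwise symmetric differences have at least $S/8$ elements. By (5.6), their densities are separated by $c\epsilon J^{-s}$.

Bounding the Kullback–Leibler divergence of each sample by its $\chi^2$ divergence gives
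$$
\mathrm{KL}(\mathbb P_A\,\|\,\mathbb P_\emptyset)\le N\sum_\ell\int\frac{(\Delta\psi_A(t_\ell))^2}{\bar p(t_\ell)}\,dx\le C\epsilon^2MNJ^{-2s}\le C\epsilon^2S.
$$
Fix $\epsilon$ so that this is at most $\frac18\log\mathsf m$. By Fano's inequality, every test among these hypotheses has maximal error probability at least
$$
1-\frac{\frac18\log\mathsf m+\log2}{\log\mathsf m}\ge\frac34.
$$
Apply this to the test that selects the density closest to $\widetilde p$. ∎

On the uniform grid there is a further obstruction. Oscillations of $p_0$ can die out before the first positive observation time, at a speed that the data do not reveal.

**Theorem 5.9.** *Consider the uniform grid and an integer $1\le\gamma\le s/2$. For every sufficiently large $M$, there are a density $p_0$ with $\|p_0\|_{H^{2\gamma-1}}+\|p_0\|_{L^\infty}\le C$ and pairs $\theta^0,\theta^1\in\Theta$ such that*
$$
p_{\theta^0}(t_\ell)=p_{\theta^1}(t_\ell)\ \text{ for all }\ell,\qquad
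\|p_{\theta^0}-p_{\theta^1}\|\ge c(M\log M)^{-\gamma}.
$$
*Hence the exponent $\gamma$ in (5.4) cannot be improved uniformly over such $p_0$, however large $N$ is.*

*Proof.* **1) Two equations with the same densities.** Let $\bar p=e^{t\alpha\Delta/2}\bar p_0$, where $\bar p_0$ is the standard Gaussian density. Fix a nonnegative $\chi_1\in C_c^\infty(\{|x|<R_*\})$ equal to $1$ on $\{|x|\le R_*/2\}$. For $j=0,1$, put
$$
a_j=(\alpha+j\epsilon_0\chi_1)I,\qquad b_j=j\epsilon_0\frac{\nabla(\chi_1\bar p)}{2\bar p},\qquad \alpha_j=\alpha+j\epsilon_0.
$$
The function $\bar p$ solves the Fokker–Planck equation for both pairs. Fix $\epsilon_0>0$ so that $\|(a_j,b_j)-\theta_\circ\|_{H^s}\le B/2$.

**2) Adding an oscillation.** Set
$$
h=\frac T{M-1},\qquad \lambda^2=\frac{(16s+8)\log(1/h)}{\alpha h}.
$$
For large $M$, we have $2/h\le\lambda^2\le h^{-4/3}$. Let $E_j=\exp(\mathrm i\lambda x_1-\alpha_j\lambda^2t/2)$, and let $\mathbf e_1$ be the first coordinate vector. On vector fields, define
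$$
\begin{aligned}
\mathcal P_jY&=\partial_tY-\tfrac{\alpha_j}2\Delta Y+b_j\operatorname{div}Y,\\
\mathcal M_jG&=\tfrac{\alpha_j}2(\Delta G+2\mathrm i\lambda\partial_1G)-b_j(\operatorname{div}G+\mathrm i\lambda\,\mathbf e_1\cdot G).
\end{aligned}
$$
Then $\mathcal P_j(E_jG)=E_j(\partial_tG-\mathcal M_jG)$.

Fix a nonzero real $\phi\in C_c^\infty(\{|x|<R_*/2\})$. Set $G_{j,0}=\phi\,\mathbf e_1$ and $G_{j,k+1}=\int_0^t\mathcal M_jG_{j,k}\,dt'$. By induction, $G_{j,k}$ is $t^k$ times a polynomial of degree at most $k$ in $\lambda$. The coefficients of this polynomial are smooth, independent of $M$, and spatially supported in $\operatorname{supp}\phi$.

Let $k_0=12s+6$, and let $\zeta$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define
$$
Y_j=\lambda^{-2\gamma}\zeta(t/h)\operatorname{Im}\Big(E_j\sum_{k\le k_0}G_{j,k}\Big),\qquad q^j=\bar p+\operatorname{div}Y_j.
$$
Since $\lambda h\le1$, we have $|\operatorname{div}Y_j|\le C\lambda^{1-2\gamma}$. Thus, for large $M$, each $q^j(t)$ is a probability density bounded below by $\bar p(t)/2$. Both curves equal $\bar p$ for $t\ge h$, and both start from
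$$
p_0=\bar p_0+\lambda^{-2\gamma}\partial_1(\phi\sin\lambda x_1).
$$
This density has bounded $H^{2\gamma-1}$ and $L^\infty$ norms. In particular, $q^0$ and $q^1$ agree at every observation time.

**3) Absorbing the residual into the drift.** Since $a_j=\alpha_jI$ on the support of $Y_j$,
$$
\partial_tq^j-\mathcal D\big((a_j,b_j)q^j\big)=\operatorname{div}(\mathcal P_jY_j).
$$
Hence $q^j$ solves the Fokker–Planck equation for $\theta^j=(a_j,\ b_j-\mathcal P_jY_j/q^j)$. The recursion for $G_{j,k}$ gives
$$
\mathcal P_jY_j=\lambda^{-2\gamma}\operatorname{Im}\Big(-\zeta(t/h)E_j\mathcal M_jG_{j,k_0}+h^{-1}\zeta'(t/h)E_j\sum_{k\le k_0}G_{j,k}\Big).
$$
Each derivative increases the bounds by at most a factor $C\lambda^2$, and the second term vanishes for $t<h/2$. Therefore
$$
\|\mathcal P_jY_j\|_{C^s}\le C\lambda^{2s+2}\big((\lambda h)^{k_0}+e^{-\alpha\lambda^2h/4}\big)\le C\lambda^{2s+2}h^{4s+2}.
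$$
On $[0,T]\times\operatorname{supp}\phi$, we also have $\|1/q^j\|_{C^s}\le C\lambda^{2s}$. The drift correction thus has $C^s$ norm at most $C(\lambda h)^{4s+2}$, which tends to zero. For large $M$, it follows that $\theta^j\in\Theta$, and $p_{\theta^j}=q^j$ by Theorem 3.1(3).

**4) Separation.** For $t\le\lambda^{-2}$, uniformly on $\operatorname{supp}\phi$,
$$
q^0-q^1=\lambda^{1-2\gamma}\Big(\big(e^{-\alpha_0\lambda^2t/2}-e^{-\alpha_1\lambda^2t/2}\big)\phi\cos\lambda x_1+O(\lambda^{-1})\Big).
$$
Integrating the square over this region gives $\|q^0-q^1\|\ge c\lambda^{-2\gamma}\ge c(M\log M)^{-\gamma}$. ∎

## 6. Computational Considerations

At accuracy $\varepsilon$ and fixed confidence, the model has dimension $D=O(\varepsilon^{-(n+1)/s})$.

**The projections.** Iteration (5.2) has $O(\log(MN))$ rounds. Each round requires $O(D)$ solutions of a constant-coefficient heat equation and one orthonormalization. Each sample is used at most once, through $D$ evaluations $e_i^\sigma(X)$.

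**The convex program.** Problem $\mathrm{LP}_K$ has $O(D)$ unknowns, a convex quadratic objective, one convex quadratic constraint, and a fixed number of $n\times n$ matrix inequalities. For comparison, the program in [1] optimizes over a positive semi-definite matrix whose side is of order $\varepsilon^{-(n+1)/(2m-1)}$, up to logarithms.

As in [1], our analysis treats integrals as exact. Ours generally have no closed form, and we do not analyze the cost of evaluating them numerically.

## 7. Conclusion and Perspectives

For independent samples and a bounded initial density, the optimal number of samples for accuracy $\varepsilon$ is of order $\varepsilon^{-2-(n+1)/s}$, on both uniform and graded grids. On the graded grid, the upper and lower bounds match for every $M$ and $N$.

Two questions remain open. On the uniform grid, when the grid term dominates, our bounds differ by a factor $(\log M)^\gamma$. For linked trajectories or unbounded initial densities, we improve the rate of [1] but do not determine the optimal one.

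## Appendix A. Proofs of Sections 2 and 3

### A.1. Proof of Lemma 2.1

In dimension $d$, the Hölder and Sobolev inequalities show that multiplication is bounded from $H^{r_1}\times H^{r_2}$ to $L^2$ whenever $r_1,r_2\ge0$ and $r_1+r_2>d/2$. The first claim follows with $d=n+1$, $r_1=s-|\nu|$ and $r_2=|\nu|-1$.

For the second claim, the trace theorem gives $\sup_t\|\partial^\nu\theta(t)\|_{H^{s-|\nu|-1/2}}\le C$. Apply the product estimate at each time with $d=n$, using $s-3/2>n/2$, and integrate in time. ∎

### A.2. Proof of Theorem 3.1

**1) Duality.** Let $\mathcal W$ be the space of $\psi\in H^1(0,T;L^2)\cap H^{0,2}$ with $\psi(T)=0$. The test functions in (3.2) are dense in $\mathcal W$. By the spatial Fourier transform, $\mathsf H=-\partial_t+\kappa-\Delta$ is an isomorphism from $\mathcal W$ onto $L^2(U)$, and
$$
\|\mathsf H\psi\|^2=\|\partial_t\psi\|^2+\|\nabla^2\psi\|^2+2\kappa\|\nabla\psi\|^2+\kappa^2\|\psi\|^2+\mathsf b(\psi), \tag{A.1}
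$$
where $\mathsf b(\psi)=\kappa\|\psi(0)\|_{L^2}^2+\|\nabla\psi(0)\|_{L^2}^2$. Integration by parts gives
$$
\langle\mathcal Gf,\mathsf H\psi\rangle=\langle f,\psi\rangle,\qquad
\langle\mathcal{GD}(F,G),\mathsf H\psi\rangle=\tfrac12\langle F,\nabla^2\psi\rangle+\langle G,\nabla\psi\rangle.
$$
By (A.1), $\mathcal{GD}$ has norm at most $1$ on $L^2$. This proves assertion 1 and the upper bound in assertion 2. With $\mathsf A_\theta=-\partial_t+\kappa-\mathcal L^\theta$, we also have
$$
\langle\mathcal T_\theta v,\mathsf H\psi\rangle=\langle v,\mathsf A_\theta\psi\rangle,\qquad
\langle g,\mathsf H\psi\rangle=\int p_0\,\psi(0)\,dx. \tag{A.2}
$$

**2) Coercivity.** In this step, $C$ is independent of $\kappa$. Write
$$
\mathsf A_\theta=-\partial_t+S+\widetilde b\cdot\nabla,\qquad S=\kappa-\tfrac12\operatorname{div}(a\nabla\,\cdot),\qquad S_0=\kappa-\Delta,
$$
where $\widetilde b=\frac12\operatorname{div}a-b$ is bounded. Let $\psi$ be a test function. Since $a$ is symmetric and Lipschitz with $a\succeq\frac\alpha2I$, integration by parts gives
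$$
\begin{aligned}
-\langle\partial_t\psi,S_0\psi\rangle&=\tfrac12\mathsf b(\psi),\\
-\langle S\psi,\partial_t\psi\rangle&\ge\tfrac14\langle(\partial_ta)\nabla\psi,\nabla\psi\rangle\ge-C\|\nabla\psi\|^2,\\
\langle S\psi,S_0\psi\rangle&\ge\kappa^2\|\psi\|^2+\kappa\|\nabla\psi\|^2+\tfrac12\sum_i\langle\partial_i(a\nabla\psi),\nabla\partial_i\psi\rangle.
\end{aligned}
$$
The final term is at least $\frac\alpha4\|\nabla^2\psi\|^2-C\|\nabla\psi\|\|\nabla^2\psi\|$. By (A.1), $\|\nabla\psi\|\le\kappa^{-1/2}\|\mathsf H\psi\|$. Adding $\|\partial_t\psi\|^2$ and the contribution of $\widetilde b$, we obtain
$$
\langle\mathsf A_\theta\psi,\mathsf H\psi\rangle\ge\big(\min(\tfrac12,\tfrac\alpha4)-C\kappa^{-1/2}\big)\|\mathsf H\psi\|^2.
$$
Choose $\kappa$ so that the factor on the right is at least $c_0=\min(\frac14,\frac\alpha8)$. By density, the inequality holds on $\mathcal W$. Taking $v=\mathsf H\psi$ in (A.2) proves assertion 2.

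**3) Uniqueness.** Substitute $\varphi=e^{-\kappa t}\psi$ in (3.2). By (A.2), a function $p\in L^2(U)$ solves (3.2) if and only if $\mathcal T_\theta(e^{-\kappa t}p)=g$. Coercivity makes $\mathcal T_\theta$ injective, which proves assertion 3. ∎

### A.3. Proof of Theorem 3.2

Write $u=u_\theta$ and $\mathcal T=\mathcal T_\theta$. Let $H^k_+$ be the space of functions in $H^k(U)$ whose extension by zero belongs to $H^k((-\infty,T)\times\mathbb R^n)$.

**1) Invertibility in Sobolev spaces.** Let $\mathcal E_k$ denote either $H_+^k$ with $k\le s$, or $H^{0,k}$ with $k\le s-1$. In the second case, all derivatives in this step are spatial.

The operators $\mathcal G$ and $\mathcal{GD}$ are bounded on $L^2(U)$ and commute with spatial translations and time delays. They therefore preserve $\mathcal E_k$ and commute there with derivatives of order at most $k$. By Lemma 2.1, multiplication by $\theta$ is bounded on $\mathcal E_k$, and hence so is $\mathcal T$. For $v\in\mathcal E_k$ and $1\le|\beta|=j\le k$, the same lemma gives
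$$
\|\mathcal T\partial^\beta v-\partial^\beta\mathcal Tv\|\le\|\partial^\beta(\theta v)-\theta\,\partial^\beta v\|\le C\|v\|_{\mathcal E_{j-1}}.
$$
Coercivity and induction on $j$ yield $\|v\|_{\mathcal E_k}\le C\|\mathcal Tv\|_{\mathcal E_k}$.

The same argument applies to $(1-\mu)\mathrm{Id}+\mu\mathcal T$, uniformly in $\mu\in[0,1]$. By the method of continuity [17, Theorem 5.2], such a uniform estimate transfers surjectivity from $\mathrm{Id}$ to $\mathcal T$. Since $\mathcal T$ is injective on $L^2(U)$, we conclude that
$$
v\in L^2(U),\ \ \mathcal Tv\in\mathcal E_k\quad\Longrightarrow\quad v\in\mathcal E_k,\ \ \|v\|_{\mathcal E_k}\le C\|\mathcal Tv\|_{\mathcal E_k}. \tag{A.3}
$$

**2) Weighted time derivatives.** Let $v_k=t^{k-1/4}u$. By (3.1), $\|v_0\|\le C\|p_0\|_{L^2}$. For $k\ge1$ and a test function $\psi$, the function $t^{k-1/4}\psi$ belongs to $\mathcal W$ and vanishes at $t=0$. Inserting it in (A.2) gives
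$$
\mathcal Tv_k=(k-\tfrac14)\,\mathcal Gv_{k-1}.
$$
The operator $\mathcal G$ is bounded from $L^2(U)$ to $H^1_+$, and hence from $H_+^{k-1}$ to $H_+^k$. By (A.3) and induction, $\|v_k\|_{H^k}\le C\|p_0\|_{L^2}$ for $k\le s$.

Finally, $\partial_t^kv_k$ equals $t^{k-1/4}\partial_t^ku$ plus a linear combination of the functions $t^{j-1/4}\partial_t^ju$ with $j<k$. A second induction proves assertion 1.

**3) Spatial derivatives.** The Fourier transform gives $\|g\|_{H^{0,r}}\le C\|p_0\|_{H^{r-1}}$. If $r<s$, then (A.3) proves assertion 2 for $j=0$.

If $r=s$, then (A.3) bounds $u$ in $H^{0,s-1}$. In this case $H^{r-1}\subset L^\infty$, so (3.1) gives
$$
\|(\partial^\nu\theta)u\|\le C\|p_0\|_{H^{r-1}},\qquad |\nu|=s. \tag{A.4}
$$
Together with Lemma 2.1, this bounds $(\partial_i\theta)u$ in $H^{0,s-1}$. Applying (A.3) to the identity $\mathcal T\partial_iu=\partial_ig+\mathcal{GD}((\partial_i\theta)u)$ then bounds $u$ in $H^{0,s}$.

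**4) Unweighted time derivatives.** Suppose that assertion 2 holds up to order $j$, and that $2j+2\le r$. In $U$,
$$
\partial_t^{j+1}u=-\kappa\,\partial_t^ju+\mathcal D\big(\partial_t^j(\theta u)\big),
$$
so it suffices to bound $\partial_t^j(\theta u)$ in $H^{0,r-2j}$.

By step 2, $u$ is locally in $H^s$, so the Leibniz rule applies. For $|\beta|\le r-2j$, it expands $\partial_x^\beta\partial_t^j(\theta u)$ into terms $(\partial^\nu\theta)v$, where $v$ is a derivative of $u$. The induction hypothesis bounds $v$ in $H^{0,|\nu|}$. Terms with $|\nu|<s$ are controlled by Lemma 2.1 or by the boundedness of $\theta$. The case $|\nu|=s$ forces $r=s$ and $v=u$, and is covered by (A.4). ∎

### A.4. Proof of Proposition 3.3

Let $d=p_\theta-p_\vartheta$. Take a smooth function $\zeta(x)$ equal to $0$ for $|x|\le R_*+1$ and to $1$ for $|x|\ge R_*+2$. Both coefficient pairs equal $\theta_\circ$ on its support. Testing (3.2) with $\zeta\varphi$ shows that $\zeta d\in L^2(U)$ solves
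$$
(\partial_t-\tfrac\alpha2\Delta)(\zeta d)=\tfrac\alpha2\,d\,\Delta\zeta-\alpha\operatorname{div}(d\,\nabla\zeta)
$$
with zero initial value.

The corresponding heat kernel $\Gamma$ satisfies $\int_Ue^{|x|}(\Gamma+|\nabla\Gamma|)\le C$. Since $\nabla\zeta$ has compact support, Duhamel's formula and Young's convolution inequality give $\|e^{|x|}\zeta d\|\le C\|d\|$. The same bound holds for $(1-\zeta)d$, which is supported in $\{|x|\le R_*+2\}$. ∎

## References

[1] R. Bonalli and A. Rudi, *Non-parametric learning of stochastic differential equations with non-asymptotic fast rates of convergence*, Found. Comput. Math. (2025); arXiv:2305.15557.

[2] L. Brogat-Motte, R. Bonalli and A. Rudi, *Learning controlled stochastic differential equations*, arXiv:2411.01982.

[3] R. Yao, A. Nitanda, X. Chen and Y. Yang, *Learning density evolution from snapshot data*, arXiv:2502.17738.

[4] N. D. Nguyen and V. Malysheva, *Beyond gradient flow: identifiability and recovery from distribution snapshots*, arXiv:2609.35060.

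[5] S. Yi, S. Balakrishnan and G. Mena, *Minimax estimation of velocity fields from snapshots and trajectories*, arXiv:2612.36014.

[6] T. T. Cai and M. Yuan, *Optimal estimation of the mean function based on discretely sampled functional data: phase transition*, Ann. Statist. 39 (2011).

[7] R. Nickl, S. van de Geer and S. Wang, *Convergence rates for penalised least squares estimators in PDE-constrained regression problems*, arXiv:1809.08818.

[8] S. Wang, *Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability*, arXiv:2601.09007.

[9] P. E. Sobolevskii, *On equations with operators forming an acute angle*, Dokl. Akad. Nauk SSSR 116 (1957), 754–757.

[10] E. H. Zarantonello, *Solving functional equations by contractive averaging*, Mathematics Research Center Report 160, Madison, 1960.

[11] P. Jain, P. Netrapalli and S. Sanghavi, *Low-rank matrix completion using alternating minimization*, STOC 2013.

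[12] O. Catoni and I. Giulini, *Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector*, arXiv:1802.04308.

[13] B. Dupire, *Pricing with a smile*, Risk 7 (1994).

[14] A. Friedman, *Stochastic Differential Equations and Applications*, Vol. 1, Academic Press, 1975.

[15] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab. 22 (1994), 1679–1706.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[17] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
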